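# Regret versus Estimator Calls in Contextual Combinatorial Bandits with Post-Serving Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual combinatorial bandits with post-serving contexts, a learner selects up to $K$ of $m$ arms using $d_x$ features, and $d_z$ further features that determine the rewards appear only afterwards. Existing algorithms predict these features with an estimator of rate $\alpha$ and have regret of order $T^{1-\alpha}$. This order was known to be optimal only for $\alpha=1/2$. We show that for $\alpha<1/2$ the optimal regret depends on computation. Throughout, the estimator's guarantee must hold for every design and every bounded zero-mean noise.

Suppose that each arm's estimator is a black box that may be called $Q\ge1+\log_2T$ times, on any data. Under sample-size learnability, with the dimensions and $m\ge 2K$ fixed, the minimax regret is
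$$\widetilde\Theta\Big(\min\big\{T^{1-\alpha},\;T\,Q^{-\frac{2\alpha}{(1-2\alpha)d_z}}\big\}+\sqrt T\Big).$$
Thus the known exponent is optimal up to $T^{(1-2\alpha)d_z/2}$ calls, and it falls to $1/2$ at $T^{(1-2\alpha)d_z/(4\alpha)}$ calls. Under elliptical learnability, any fixed exponent in $[1/2,1-\alpha)$ takes $T^{\Theta(d_xd_z)}$ calls. Finally, if one-way functions exist and $d_z$ grows with the security parameter, no polynomial-time learner improves on the known context regret, even when the estimator is a public polynomial-time algorithm.

## 1 Introduction

Many features that explain a reward are observed only after the decision. Examples are the watch time of a recommended movie and the latency of a language model. Wang et al. (2023) called them *post-serving contexts* and studied them in linear bandits. Oh (2026) considered dueling feedback, and Anonymous (2027) introduced the combinatorial model C²MAB-PC.

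These works assume an estimator that learns the map from pre-serving to post-serving contexts at some rate $\alpha\in(0,1/2]$. In C²MAB-PC, optimism then gives a context regret of $\widetilde O((md_x)^\alpha(KT)^{1-\alpha})$, which Anonymous (2027) interprets as the price of post-serving contexts. The lower bound in that paper covers only $\alpha=1/2$, where the regret has the usual order $\sqrt T$. The cases in which post-serving contexts appear to change the exponent were left open. *Is $T^{1-\alpha}$ the true price of post-serving contexts, and if not, what does it take to pay less?*

We answer this by counting *fits*, that is, calls to the estimator. Table 1 lists the results.

**Table 1:** Dependence on $T$ for $\alpha<1/2$, with $\psi=2\alpha/(1-2\alpha)$ and $0<\gamma\le 1/2-\alpha$.

| Result | Learnability | Fits per arm | Regret |
|---|---|---|---|
| Wang et al. (2023) | elliptical | $T$ | $\widetilde O(T^{1-\alpha})$ |
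| Anonymous (2027) | either | $T$ | $\widetilde O(T^{1-\alpha})$ |
| Theorems 1 and 2 | sample-size | $Q\ge 1+\log_2T$ | $\widetilde\Theta(\min\{T^{1-\alpha},TQ^{-\psi/d_z}\}+\sqrt T)$ |
| Theorem 3(b) | elliptical | $T^{\gamma(1-2\alpha)d_xd_z/128}$ | $\Omega(T^{1-\alpha-\gamma/2})$ |
| Theorem 3(c) | elliptical | $T^{d_xd_z/(4\alpha)+o(1)}$ | $\widetilde O(\sqrt T)$ |
| Theorem 4 (one-way functions, growing $d_z$) | elliptical, public estimator | any polynomial-time learner | $\Omega(T^{1-\alpha})$ |

First, we give an algorithm, SimFit-PC, that turns computation into lower regret. It guesses the value of the mapping at one context, simulates a large data set from the guess, and fits the estimator to it. Real observations serve only to choose among the resulting fits and to narrow the next round of guesses.

Second, we prove an unconditional lower bound that matches SimFit-PC in $T$ and $Q$, up to logarithms, under sample-size learnability. The optimal trade-off has a long flat part. For $\alpha=1/4$ and $d_z=20$, a logarithmic number of fits gives regret $T^{3/4}$, and $T^5$ fits give nothing better. The exponent then decreases, reaching $1/2$ at $T^{10}$ fits.

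Third, under elliptical learnability, we show that the known context regret is optimal in $m$, $K$, $T$ and $d_x$ over a similar range of budgets. Any fixed improvement of the exponent, down to $1/2$, costs $T^{\Theta(d_xd_z)}$ fits.

Finally, we remove the black-box restriction. If one-way functions exist and $d_z$ grows with the security parameter, the context regret of Anonymous (2027) is optimal up to logarithms among all polynomial-time learners.

## 2 C²MAB-PC with a Budget of Fits

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_j$ for the standard basis vectors. Throughout, $\alpha\in(0,1/2)$, $T\ge2$, and
$$d=d_z,\qquad \psi=\frac{2\alpha}{1-2\alpha},\qquad \ell(n,\delta)=\ln\frac{en}{\delta}.$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $d_x$, $d_z$, $C_0$ and $\ln T$, with degree and coefficients depending only on $\alpha$.

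### 2.1 Problem Formulation

There are $m$ arms and a known family $\mathcal S$ of subsets of $[m]$, each of size at most $K$. In round $t$ the learner sees contexts $x_{t,i}$ in a known compact set $\mathcal X\subset\mathbb R^{d_x}$ and selects $S_t\in\mathcal S$. For each $i\in S_t$ it then observes
$$z_{t,i}=\phi_i(x_{t,i})+\epsilon_{t,i}\in\mathbb R^{d},\qquad r_{t,i}=w^\top[x_{t,i},z_{t,i}]+\eta_{t,i}.$$
The mappings $\phi_i$ are unknown, as is the parameter $w\in\mathcal W=\{[\theta,\beta]:\|\theta\|,\|\beta\|\le1\}$.

The noise $\epsilon_{t,i}$ has mean zero given the past, the current contexts and $S_t$. The noise $\eta_{t,i}$ has mean zero given these and the current post-serving contexts. We normalize $\|x\|,\|\phi_i(x)\|,|\eta_{t,i}|\le1$ and $\|\epsilon_{t,i}\|\le2$.

Let $\bar u_{t,i}=[x_{t,i},\phi_i(x_{t,i})]$ and $\mu_{t,i}=w^\top\bar u_{t,i}$. For known reward functions $F_t$, the regret is
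$$R_T=\sum_{t=1}^T\Big(\max_{S\in\mathcal S}F_t(S;\mu_t)-F_t(S_t;\mu_t)\Big).$$
Our upper bounds allow adaptive contexts and noise that is dependent across arms. Our lower bounds use contexts fixed in advance and independent noise.

### 2.2 Learnability and the Fit Budget

An *estimator* maps any finite sequence in $\mathcal X\times\mathbb R^d$ to a function $\widehat\phi:\mathcal X\to\mathbb R^d$. A random sequence $(x_s,z_s)_{s\le n}$ is *admissible for* $\phi$ if, in some filtration, $x_s$ is predictable and $z_s-\phi(x_s)$ is a martingale difference of norm at most 2.

Each arm $i$ has an estimator satisfying one of the following conditions, with known $\alpha$ and $C_0\ge1$. The bound must hold with probability at least $1-\delta$, simultaneously for all $x\in\mathcal X$. This is required for every $n\ge1$, every $\delta\in(0,1)$, and every sequence of length $n$ admissible for $\phi_i$.

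**Assumption 1** (Elliptical learnability). *With $X=I+\sum_sx_sx_s^\top$,*
$$\|\widehat\phi(x)-\phi_i(x)\|\le C_0\,(x^\top X^{-1}x)^\alpha\,\ell(n,\delta).$$

**Assumption 2** (Sample-size learnability).
$$\|\widehat\phi(x)-\phi_i(x)\|\le C_0\,n^{-\alpha}\,\ell(n,\delta).$$

In a *fit*, the learner submits any data set to an arm's estimator and receives the entire output function. A learner *with budget $Q$* never makes more than $Q$ fits per arm and has no other access to the estimators. All its other computation is free.

*Remark 1.* Up to normalization, these are the two conditions of Anonymous (2027). We require them for arbitrary designs, as Wang et al. (2023) do, and for all bounded zero-mean noise. Our improved upper bounds need this uniformity. In the lower bounds it only restricts the hard instances.

### 2.3 Smoothness Condition for Reward Functions

**Assumption 3.** *Each $F_t(S;\cdot)$ is coordinatewise nondecreasing on $[-2,2]^m$, and $|F_t(S;\mu)-F_t(S;\mu')|\le B_1\sum_{i\in S}|\mu_i-\mu_i'|$.*

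We extend $F_t$ to $\mathbb R^m$ by clipping, which preserves both properties. All lower bounds use the additive reward $\sum_{i\in S}\mu_i$.

## 3 SimFit-PC Algorithm and Its Regret Analysis

This section works under Assumption 2.

### 3.1 SimFit-PC Algorithm

Each arm has a *predictor*, which returns a point $\widehat z_{t,i}$ of the unit ball and a radius $e_{t,i}$. Each arm also runs Online Newton Step (Hazan et al., 2007) over $\mathcal W$, with the squared loss for predicting its rewards from $[x_{t,i},z_{t,i}]$. Let $\widehat w_{t,i}$ be the current iterate.

**Algorithm 1** (SimFit-PC, round $t$).

1. Compute the scores $v_i=\widehat w_{t,i}^\top[x_{t,i},\widehat z_{t,i}]+e_{t,i}$.
2. For $l=1,\dots,T$, set $n_i^l=1+|\{l'<l:i\in S^{l'}\}|$ and choose $S^l\in\arg\max_{S\in\mathcal S} F_t\big(S;(v_i+\sqrt T/n_i^l)_{i\in[m]}\big)$.
3. Play $S_t=S^l$ for a uniformly random $l$.
4. Update the predictor and the iterate of every arm in $S_t$.

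It remains to describe the predictors. We project the values of every fit onto the unit ball, which cannot increase its error.

**Simulated fits.** Given contexts $x_1,\dots,x_N$ and guesses $y_1,\dots,y_N\in\mathbb R^d$, a *simulated fit* calls the estimator on $(x_s,y_s+\xi_s)_{s\le N}$. The $\xi_s$ are independent and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$.

**Aggregation.** Given a finite list $G$ of functions into the unit ball and a radius $\Delta$, start with weights $W_g=1$. At a context $x$, let $D_g$ be the ball of radius $\Delta$ around $g(x)$. Predict
$$\widehat z\in\arg\min_{y\in\mathbb R^d}\sum_gW_g\operatorname{dist}(y,D_g)^2,\qquad e=2\Delta.$$
We take $\widehat z$ in the unit ball, since projection onto that ball increases no distance to a center. Put $b_g=\operatorname{Proj}_{D_g}(\widehat z)-\widehat z$. If the arm is selected and reveals $z$, update
$$W_g\leftarrow W_g\big(1+\tfrac1{64}\langle b_g,z-\widehat z\rangle\big).$$

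**Zooming predictor.** This predictor passes through levels $j=0,\dots,j_*$ with radii $\Delta_j=2^{-j}$, starting from $G_0=\{0\}$. At level $j$ it aggregates $G_j$ with radius $\Delta_j$. A level $j<j_*$ ends after $\lceil2H_0/\Delta_j^2\rceil$ pulls of the arm, and the next list is built as follows.

1. Draw $\lceil2\log_2T\rceil$ *anchors* $(x,\widehat z)$ independently and uniformly from the pulls of this level.
2. For each anchor, take a smallest $1/(2d\sqrt{N_{j+1}})$-net of the ball of radius $3\Delta_j$ around $\widehat z$.
3. For each net point $y$, make a simulated fit with $N_{j+1}$ copies of $(x,y)$. These fits form $G_{j+1}$.

The parameters $N_j=\widetilde O(\Delta_j^{-1/\alpha})$, $H_0=\widetilde O(1)$ and $j_*$ are fixed in Appendix C.4.

**Doubling predictor.** For small budgets, fit the real data whenever the arm's number $n$ of pulls is a power of two, and use the radius $C_0n^{-\alpha}\ell(n,T^{-2})$. Before the first pull, use $\widehat z=0$ and $e=1$.

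SimFit-PC uses zooming if $Q^{-\psi/d}<(m/(KT))^\alpha$, and doubling otherwise.

### 3.2 Regret Upper Bound

**Theorem 1.** *Under Assumptions 2 and 3, for every $Q\ge1+\log_2T$, SimFit-PC has budget $Q$ and satisfies*
$$\mathbb E R_T=\widetilde O\Big(B_1KT\min\Big\{\Big(\frac m{KT}\Big)^{\alpha},\,Q^{-\psi/d_z}\Big\}+B_1m\sqrt T\Big).$$

**Discussion.** The first branch of the minimum is the known context regret. The second branch can improve on it without any extra fits. For example, if $d_z=1$ and $\alpha=1/4$, then $\sqrt T$ fits per arm give $\widetilde O(B_1m\sqrt T)$ regret. Earlier algorithms refit after every pull and guarantee only the order $T^{3/4}$.

### 3.3 Regret Analysis

The proof uses three lemmas. The first shows that the radii need not be valid in every round.

**Lemma 1** (Regret decomposition). *Suppose that Assumption 3 holds and that every arm satisfies*
$$\mathbb E\sum_{t:\,i\in S_t}\big(\|\widehat z_{t,i}-\phi_i(x_{t,i})\|-e_{t,i}\big)_+^2\le H.$$
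*Then Algorithm 1 satisfies*
$$\mathbb ER_T\le2B_1\,\mathbb E\sum_t\sum_{i\in S_t}e_{t,i}+O\big(B_1m\sqrt T\,(H+(d_x+d_z)\ln T)\big).$$

The second shows that an accurate guess is as useful as a large real sample.

**Lemma 2** (Simulated fits). *Suppose that $\|y_s-\phi_i(x_s)\|\le1/(2d\sqrt N)$ for all $s\le N$. Under Assumption 1 or 2, with probability at least $1-\delta$, the simulated fit obeys the error bound of that assumption with confidence parameter $\delta^2/2$.*

The third shows that aggregation almost matches an accurate member of the list.

**Lemma 3** (Aggregation). *Suppose that some $g\in G$ has $\sup_x\|g(x)-\phi_i(x)\|\le\Delta$. With probability at least $1-\delta$, over the pulls $s$ of the arm,*
$$\sum_s\big(\|\widehat z_s-\phi_i(x_s)\|-2\Delta\big)_+^2\le128\ln(|G|/\delta).$$

These lemmas explain the exponent. By Lemma 2, accuracy $\Delta$ needs a guess of precision about $\Delta^{1/(2\alpha)}$. By Lemma 3, the previous level confines the guess to a ball of radius about $\Delta$. The number of guesses is therefore about $(\Delta/\Delta^{1/(2\alpha)})^d=\Delta^{-d/\psi}$.

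### 3.4 Minimax Lower Bound

**Theorem 2.** *Let $C_0\ge7$, $m\ge2K$, $KT\ge m$ and $Q\ge1$. There are $\mathcal S$ and $\mathcal X$ such that every learner with budget $Q$ suffers*
$$\mathbb ER_T\ge c_\alpha\frac{KT}{\sqrt{d_z}}\min\Big\{\Big(\frac m{KT}\Big)^\alpha,\ \big(\sqrt{d_z}\,Q^{1/d_z}\ln(24Q)\big)^{-\psi}\Big\}\tag{1}$$
*on some instance satisfying Assumption 2, with additive rewards and known $w$. The constant $c_\alpha>0$ depends only on $\alpha$.*

This matches the first term of Theorem 1 in $m$, $K$, $T$ and $Q$, up to logarithms.

**Corollary 1** (Regret–computation frontier). *Fix $m\ge2K$, $d_x$, $d_z$, $C_0\ge7$ and $B_1=1$. Under Assumptions 2 and 3, the minimax expected regret with budget $Q\ge1+\log_2T$ is*
$$\widetilde\Theta\big(\min\{T^{1-\alpha},\,TQ^{-\psi/d_z}\}+\sqrt T\big).$$

In the hard instance, $\phi$ is a *random table of size $\Delta$*. This means that $\mathcal X$ is finite and all coordinates of all $\phi(x)$ are independent and uniform on $[-\Delta/\sqrt d,\Delta/\sqrt d]$. An observation at $x$ has independent coordinates in $\{\pm1/\sqrt d\}$ and mean $\phi(x)$.

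The estimator returns $\phi$ only when its input agrees with $\phi$. For a data set of size $N\ge1$, define
$$\rho_x=\frac1N\sum_{s:\,x_s=x}\big(z_s-\phi(x)\big).$$
The data set *passes at tolerance $\kappa$* if
$$\sum_x\|\rho_x\|^2\le\kappa^2\qquad\text{and}\qquad\Big|\sum_x\langle\rho_x,\phi(x)\rangle\Big|\le\kappa\Delta.\tag{2}$$

Real samples of size well above $\kappa^{-2}$ pass with high probability. A learner with fewer samples might try to pass by duplicating, shrinking or padding them. The next lemma covers every such attempt.

**Lemma 4** (Forging). *Let $Q,k\ge1$, $L=11000\ln(24Q)$ and $\Delta\le1/4$, and suppose that*
$$\Delta/\kappa\ge2\sqrt d\,L\,(24Q)^{1/(d\lceil k/2\rceil)}.\tag{3}$$
*Condition a random table on one observation at each of at most $1/(64\kappa^2)$ distinct contexts. Then any fixed data set in which no context has relative frequency above $1/k$ passes with probability at most $1/(24Q)$.*

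The first test in (2) stops data sets concentrated on a few contexts, because their values must be guessed precisely. The second stops data sets spread over many contexts, because the real observations cannot supply enough correlation with $\phi$.

## 4 The Cost of Improvement under Elliptical Learnability

Under Assumption 1, data in one direction need not say anything about the others. This brings $d_x$ into both the regret and the number of fits.

**Theorem 3.** *Consider instances satisfying Assumptions 1 and 3, with $C_0\ge7$ and $m\ge2K$.*

*(a) If $KT\ge md_x$, the lower bound (1) holds with $(md_x/(KT))^\alpha$ in place of $(m/(KT))^\alpha$.*

*(b) Fix $\gamma\in(0,1/2-\alpha]$ and all parameters other than $T$ and $Q$. If $Q\le T^{\gamma(1-2\alpha)d_xd_z/128}$, the minimax expected regret with budget $Q$ and additive rewards is $\Omega(T^{1-\alpha-\gamma/2})$.*

*(c) Some learner has $\mathbb ER_T=\widetilde O(B_1m\sqrt T)$. For fixed dimensions and $C_0$, its budget is at most $T^{d_xd_z/(4\alpha)+o(1)}$.*

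**Discussion.** By (a), for fixed $d_z$, the context regret $(md_x)^\alpha(KT)^{1-\alpha}$ is optimal until $Q$ reaches $(KT/(md_x))^{(1-2\alpha)d_z/2}$, up to logarithms. By (b) and (c), regret $\widetilde O(T^{1-\alpha-\gamma})$ takes $T^{\Theta(d_xd_z)}$ fits. The constants in this exponent depend only on $\alpha$ and $\gamma$.

## 5 Polynomial-Time Learners with a Public Estimator

The estimators in the preceding lower bounds contain the table and withhold it, which is possible only for a black box. Under a standard cryptographic assumption, the barrier remains when the class of mappings and the estimator's code are both public.

**Theorem 4.** *Assume that one-way functions exist, and let $\alpha\in(0,1/2)$ be rational. Let $m,K,T,d_x$ be polynomially bounded, polynomial-time computable functions of a security parameter $n$, with $m\ge2K$, $d_x\ge2$ and $KT\ge md_x$. There are classes $\Phi_n$ of mappings with $d_z=O(n)$ such that:*

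*(i) Every member of $\Phi_n$ has a polynomial-length description from which it can be evaluated in polynomial time.*

*(ii) A single polynomial-time estimator satisfies Assumption 1 for every member, with an absolute constant $C_0$.*

*(iii) On a polynomial-time samplable distribution of instances with mappings in $\Phi_n$, additive rewards and known $w$, every probabilistic polynomial-time learner has*
$$\mathbb ER_T\ge c\,(md_x)^\alpha(KT)^{1-\alpha}$$
*for all sufficiently large $n$, where $c>0$ is an absolute constant.*

**Discussion.** On these instances C²UCB-PC (Anonymous, 2027) runs in polynomial time, and its context regret matches (iii) up to logarithms. With unlimited time, Theorem 3(c) gives regret $\mathrm{poly}(n)\sqrt T$. The gap is therefore polynomial in $T$ once $T$ is a large enough polynomial in $n$.

## 6 Conclusion

For estimators that are valid under all designs and all bounded zero-mean noise, the excess of $T^{1-\alpha}$ over $\sqrt T$ is a computational cost. We determined its dependence on the number of fits, up to logarithms, under sample-size learnability. Under elliptical learnability we determined the order of the exponent of that number. The exact frontier in the elliptical case remains open, as does the optimal dependence of the $\sqrt T$ term on $m$ and $K$.

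## A Detailed Related Work

**Bandits with post-serving contexts.** Elliptical learnability is due to Wang et al. (2023). Anonymous (2027) adapted sample-size learnability from Oh (2026) and introduced the combinatorial model. The doubling branch of Theorem 1 recovers the context regret of that paper, and our lower bounds use its partition of the arms into $K$ groups.

**Bandits with regression oracles.** Trading exploration against squared prediction error, as in Lemma 1, follows Foster and Rakhlin (2020). Qin and Zhang (2026) extend that approach to semi-bandits. The simulated counts in Algorithm 1 adapt an idea of Xu and Zeevi (2020). Our aggregation rule is a form of defensive forecasting (Vovk et al., 2005), and Amortila et al. (2024) also ignore small disagreements to control misspecification. For i.i.d. contexts, Simchi-Levi and Xu (2022) need few calls to a least-squares oracle, whose in-distribution accuracy our assumptions do not provide. Kim et al. (2025) count calls to the combinatorial optimizer, which we do not charge.

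**Computational limits of learning.** Hazan and Koren (2016) and Foster et al. (2024) prove limits on converting offline oracles into online learners. Lemma 4 is related to sample amplification (Axelrod et al., 2020), which asks when a small sample can be made to look like a larger one. Leaking a pseudorandom key slowly through examples, as in Theorem 4, is an idea of Decatur et al. (1999).

## B Technical Tools

We use the following published results.

- **Concentration** (Pinelis, 1994). A Hilbert-space martingale started at zero, with $N$ increments of norm at most $b$, has final norm at least $r$ with probability at most $2\exp(-r^2/(2Nb^2))$.
- **Online Newton Step** (Hazan et al., 2007). For squared losses on a convex set in $\mathbb R^p$, with the set, features and responses bounded by absolute constants, its regret over at most $T$ rounds is $O(p\ln T)$.
- **Pseudorandom functions** (Goldreich et al., 1986; Håstad et al., 1999). If one-way functions exist, there are polynomial-time functions $f_\omega:\{0,1\}^n\to\{\pm1\}$ with keys $\omega\in\mathbb F_2^n$. For uniform $\omega$, no probabilistic polynomial-time oracle algorithm distinguishes $f_\omega$ from a random function with non-negligible advantage.
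- **Codes** (Spielman, 1996). There are binary linear codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time.

**The good event.** Fix a sequence of length $n$ admissible for $\phi$, and write $\ell=\ell(n,\delta)$. A *selection rule* decides whether to keep sample $s$ before seeing $z_s$, and stops after keeping a prescribed number $N$ of samples. Given at most $2n^2$ rules, with probability at least $1-\delta$, every rule that reaches its $N$ satisfies:

- **(G1)** The average noise of the kept samples has norm at most $\sqrt{24\ell/N}$.
- **(G2)** If $N\kappa^2\ge24\ell$ and $\sup_x\|\phi(x)\|\le\Delta$, the kept samples pass (2).

To see this, note that the kept noises, padded with zeros if necessary, are martingale differences. Apply the concentration inequality to their sum, to $(N\rho_x)_x$, and to $N\sum_x\langle\rho_x,\phi(x)\rangle/\Delta$. Each has increments of norm at most 2. The total failure probability is at most $12n^2e^{-3\ell}\le\delta$.

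## C Proof of Theorem 1

### C.1 Proof of Lemma 1

Fix a round and drop the index $t$. Let $p_i$ be the probability of selecting arm $i$, and put
$$a_i=|(\widehat w_i-w)^\top\bar u_i|+\big(\|\widehat z_i-\phi_i(x_i)\|-e_i\big)_+\le6.$$
Since $\widehat w_i\in\mathcal W$, we have $\mu_i\le v_i+a_i$ and $|v_i-\mu_i|\le a_i+2e_i$. By AM–GM and $n_i^l\le1+Tp_i$,
$$a_i\le\frac{\sqrt T}{n_i^l}+\frac{(1+Tp_i)a_i^2}{4\sqrt T}.$$
Assumption 3 and the choice of $S^l$ therefore give, for every $S\in\mathcal S$,
$$F(S;\mu)\le F(S^l;v)+B_1\sum_{i\in S^l}\frac{\sqrt T}{n_i^l}+\frac{B_1}{4\sqrt T}\sum_{i=1}^m(1+Tp_i)a_i^2.$$

We average this over $l$, using three bounds:

- $\sum_{l:\,i\in S^l}1/n_i^l\le1+\ln T$ for each arm;
- $F(S^l;v)\le F(S^l;\mu)+B_1\sum_{i\in S^l}(a_i+2e_i)$;
- $\sum_ip_ia_i\le m/\sqrt T+(\sqrt T/4)\sum_ip_ia_i^2$.

The conditional expected regret of the round is then at most
$$B_1\Big[\frac{m(11+\ln T)}{\sqrt T}+\frac{\sqrt T}2\sum_ip_ia_i^2+2\sum_ip_ie_i\Big].\tag{4}$$

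When arm $i$ is pulled, the conditional expected excess loss of its iterate over $w$ is
$$\mathbb E\big((\widehat w_i-w)^\top[x_i,z_i]\big)^2\ge\big((\widehat w_i-w)^\top\bar u_i\big)^2,$$
by Jensen's inequality. The regret bound of Online Newton Step and the hypothesis now give
$$\mathbb E\sum_tp_{t,i}a_{t,i}^2\le2H+O((d_x+d_z)\ln T).$$
Summing (4) over the rounds proves the lemma. ∎

### C.2 Proof of Lemma 2

Put $a_s=\phi_i(x_s)-y_s$, so that $d\|a_s\|\le1/2$. Let $P$ be the uniform law of $(\xi_s)_{s\le N}$. Let $P'$ be the product law with
$$P'(\xi_s=\xi)=\frac{1+d\langle a_s,\xi\rangle}{2d}.$$
Under $P'$, the mean of $\xi_s$ is $a_s$ and $\|\xi_s-a_s\|\le2$. The data are therefore admissible for $\phi_i$, and the failure event $E$ has $P'(E)\le\delta^2/2$. Moreover,
$$\mathbb E_{P'}\Big(\frac{dP}{dP'}\Big)^2=\prod_s\frac1d\sum_{j=1}^d\frac1{1-d^2a_{s,j}^2}\le\prod_s\Big(1+\frac43d\|a_s\|^2\Big)\le e^{1/3}.$$
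By Cauchy–Schwarz, $P(E)\le(e^{1/3}\delta^2/2)^{1/2}\le\delta$. ∎

### C.3 Proof of Lemma 3

The optimality condition for $\widehat z$ is $\sum_gW_gb_g=0$, so the total weight remains $|G|$. Since $\|b_g\|\le2$ and $\|z-\widehat z\|\le4$, all weights remain positive. Each weight is therefore at most $|G|$.

Take an accurate $g$, and write $b=b_g$ and $Y=\langle b,z-\widehat z\rangle/64$. Since $\phi_i(x)\in D_g$, the projection inequality and the triangle inequality give
$$\langle b,\phi_i(x)-\widehat z\rangle\ge\|b\|^2,\qquad\|\widehat z-\phi_i(x)\|\le\|b\|+2\Delta.$$
For $|Y|\le1/2$ we have $(1+Y)^{-1}\le1-Y+2Y^2$. Conditionally on the past,
$$\mathbb E(1+Y)^{-1}\le1-\frac{\|b\|^2}{64}+\frac{32\|b\|^2}{64^2}\le e^{-\|b\|^2/128}.$$
Hence $W_g^{-1}\exp(\sum_s\|b_s\|^2/128)$ is a nonnegative supermartingale started at 1. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. Together with $W_g\le|G|$, this proves the lemma. ∎

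### C.4 Combination

Set $\delta=T^{-2}$.

**Doubling.** Each arm uses at most $1+\log_2T$ fits. Its observations form an admissible sequence, which we extend by noiseless samples after its last pull. Each fit therefore violates its radius with probability at most $\delta$, and Lemma 1 applies with $H=O(1)$. If arm $i$ is pulled $n_i$ times, concavity bounds the sum of the radii by
$$m+\widetilde O\Big(\sum_in_i^{1-\alpha}\Big)=m+\widetilde O\big(m^\alpha(KT)^{1-\alpha}\big).$$

**Parameters for zooming.** Let $\Lambda=c'_\alpha C_0\ln(C_0T)$ and $N_j=\lceil(\Lambda/\Delta_j)^{1/\alpha}\rceil$. For a sufficiently large constant $c'_\alpha$,
$$C_0N_j^{-\alpha}\ell(N_j,\delta^2/2)\le\Delta_j\qquad\text{whenever }\Delta_j\ge T^{-1/2}.\tag{5}$$
A ball of radius $R$ has an $h$-net of size at most $(1+2R/h)^d$. Reaching level $j$ therefore takes at most
$$Q_j=j\,\lceil2\log_2T\rceil\big(35d\,\Lambda^{1/(2\alpha)}\Delta_j^{-1/\psi}\big)^d$$
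fits. Let $j_*$ be the largest $j$ with $\Delta_j\ge T^{-1/2}$ and $Q_j\le Q$. One of these conditions fails at $j_*+1$, so
$$\Delta_{j_*}\le2T^{-1/2}+\widetilde O(Q^{-\psi/d}).\tag{6}$$
Finally, set $H_0=128\ln((1+Q_{j_*})/\delta)=\widetilde O(1)$.

**Every list contains an accurate function.** The list $G_0$ contains a function uniformly within $\Delta_0$ of $\phi_i$. Suppose that the same holds at level $j$.

By Lemma 3, except with probability $\delta$, the squared excess errors of this level sum to at most $H_0$. If the level ends, at least half of its pulls then have $\|\widehat z-\phi_i(x)\|\le3\Delta_j$. Except with probability $\delta$, one of these pulls is drawn as an anchor. Its net contains a point within $1/(2d\sqrt{N_{j+1}})$ of $\phi_i(x)$. By Lemma 2 and (5), except with probability $\delta$, the corresponding fit is uniformly within $\Delta_{j+1}$ of $\phi_i$.

The total failure probability for one arm is at most $3(j_*+1)\delta$, and each squared excess error is at most 4. Lemma 1 thus applies with $H=(j_*+1)H_0+O(1)$.

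**Sum of the radii.** The levels before $j_*$ contribute at most $\sum_{j<j_*}6H_0/\Delta_j\le6H_0\sqrt T$ per arm. The last level contributes at most $2KT\Delta_{j_*}$ over all arms. Lemma 1, inequality (6) and $K\le m$ complete the proof. ∎

## D Proof of Theorem 2

### D.1 Proof of Lemma 4

Write $\phi(x)=(\Delta/\sqrt d)\,U(x)$. After conditioning, the coordinates of $U$ remain independent. At an unobserved context they are uniform on $[-1,1]$. At an observed context they have density $(1\pm\Delta u)/2$. All densities are at most 1, and
$$\mathbb E\|\phi(x)\|^2=\frac{\Delta^2}3,\qquad\|\mathbb E\phi(x)\|=\frac{\Delta^2}3\,\mathbf 1\{x\text{ observed}\}.\tag{7}$$

Let $p_x$ be the relative frequency of $x$ in the data set, and let $y_x=N^{-1}\sum_{s:\,x_s=x}z_s$. Then $\rho_x=y_x-p_x\phi(x)$. Call $x$ *heavy* if $p_x\ge1/L$, and *light* otherwise.

**Case 1: the heavy contexts have total frequency at least $1/2$.** There are then at least $\lceil k/2\rceil$ of them. Passing requires $\|\phi(x)-y_x/p_x\|\le\kappa L$ at each one. This confines each coordinate of $U(x)$ to an interval of length $2\sqrt dL\kappa/\Delta$. By (3), the probability is at most
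$$\big(2\sqrt dL\kappa/\Delta\big)^{d\lceil k/2\rceil}\le\frac1{24Q}.$$

**Case 2: the light contexts have total frequency at least $1/2$.** Put $Z=\sum_{x\text{ light}}\langle\rho_x,\phi(x)\rangle$. There are at most $L$ heavy contexts, and (3) implies $\Delta/\kappa\ge48\sqrt L$. By (2) and Cauchy–Schwarz, passing implies
$$Z\ge-\kappa\Delta(1+\sqrt L)\ge-\Delta^2/24.$$

We may assume that the data set passes for some table $\phi'$, since otherwise there is nothing to prove. Fix such a table, and write $y_x=\rho'_x+p_x\phi'(x)$ with $\sum_x\|\rho_x'\|^2\le\kappa^2$. Then
$$Z=\sum_{x\text{ light}}\big\langle\rho'_x+p_x(\phi'(x)-\phi(x)),\,\phi(x)\big\rangle.$$
At most $1/(64\kappa^2)$ contexts are observed, so (7) gives
$$\mathbb EZ\le\frac{\Delta^2}3\Big(\kappa\cdot\frac1{8\kappa}-\frac{1-\Delta}2\Big)\le-\frac{\Delta^2}{12}.$$

The summands of $Z$ are independent. The one indexed by $x$ has absolute value at most $\Delta(\|\rho'_x\|+2p_x\Delta)$. The squares of these bounds sum to at most
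$$\Delta^2(2\kappa^2+8\Delta^2/L)\le9\Delta^4/L.$$
Hoeffding's inequality bounds the probability of passing by
$$\exp\Big(-\frac{(\Delta^2/24)^2}{18\Delta^4/L}\Big)=e^{-L/10368}\le\frac1{24Q}.\qquad∎$$

### D.2 The Hard Instances

Let $J=\lfloor m/(2K)\rfloor$. Form $K$ groups, each containing $J$ pairs of arms. A feasible action takes one arm from each group, and any remaining arms are unused.

Split the horizon into $J$ phases of length at most $\tau=\lceil T/J\rceil\le5KT/m$. In phase $j$, the $j$th pair of every group is *eligible*. Fix distinct numbers $c_1,\dots,c_T\in[1/2,1]$. In round $t$, eligible arms have context $c_t\mathbf e_1$ and all other arms have context $-c_t\mathbf e_1$. Take $\theta=\mathbf e_1$, $\beta=\mathbf e_1$ and $\eta=0$.

With $L$ as in Lemma 4, set
$$\kappa=\min\Big\{\frac1{8\sqrt{2\tau}},\ \big(8\sqrt dL(24Q)^{1/d}\big)^{-1/(1-2\alpha)}\Big\},\qquad\Delta=\frac{\kappa^{2\alpha}}4.\tag{8}$$
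Then (3) holds with $k=1$. Give the arms independent random tables of size $\Delta$. An arm's estimator returns its table if the data pass (2), and the zero function otherwise.

Assumption 2 holds for every realization of the tables. If $n\kappa^2\ge24\ell$, the output is exact on the good event, by (G2). Otherwise the error is at most $\Delta\le(24\ell/n)^\alpha/4\le2\ell n^{-\alpha}$.

### D.3 Regret on the Hard Instances

Let $\bar\Delta=\Delta/\sqrt d\le1/4$. Expectations below include the tables. The regret is a sum of nonnegative terms over rounds and groups. Pulling an ineligible arm costs at least $1-2\bar\Delta\ge1/2$.

Fix a pair $P$. Define a *silent game* in which the two estimators of $P$ always return zero. Couple it with the real game using the same tables, noise and learner randomness. The two games agree until a data set submitted to one of these estimators passes.

In the silent game, the learner receives information about the tables of $P$ only through pulls. An arm never has the same context twice. Given the learner's history, the posterior of each table is therefore the product law in Lemma 4. A union bound over $2Q$ fits shows that, with probability at least $11/12$, no data set passes while its arm has at most $2\tau$ observations.

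An arm with more than $2\tau$ observations has been pulled more than $\tau$ times while ineligible. Let $I_P$ count the ineligible pulls of $P$ in the real game. Markov's inequality gives
$$\mathbb P(\text{the games diverge})\le\frac1{12}+\frac{\mathbb EI_P}\tau.\tag{9}$$

Consider a round in which $P$ is eligible, and cap the regret of its group at $2\bar\Delta$. In the silent game, the first coordinates of the two current table entries are uniform on $[-\bar\Delta,\bar\Delta]$. They are independent of each other and of the learner's choice. Their maximum has mean $\bar\Delta/3$, so the expected capped regret is at least $\bar\Delta/3$. In the real game it is smaller by at most $2\bar\Delta$ times the probability in (9).

Summing over rounds and groups gives
$$\mathbb ER_T\ge KT\bar\Delta/6-2\bar\Delta\sum_P\mathbb EI_P.$$
We also have $\sum_P\mathbb EI_P\le2\,\mathbb ER_T$ and $4\bar\Delta\le1$. Hence $\mathbb ER_T\ge KT\bar\Delta/12$. Some realization of the tables attains this bound, and substituting (8) gives (1). ∎

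### D.4 Proof of Corollary 1

The upper bound is Theorem 1. For a lower bound of order $\sqrt T$, let all mappings, estimators and post-serving noises be zero. Let the learner choose between two arms with contexts $\pm\mathbf e_1$, and fill the other slots with fixed arms of context zero. Take $\theta=\pm cT^{-1/2}\mathbf e_1$ and rewards in $\{\pm1/2\}$. The standard two-point argument gives regret $\Omega(\sqrt T)$ (Lattimore and Szepesvári, 2020, Chapter 15).

If $Q\ge T^{d/\alpha}$, this term dominates. Otherwise $\ln Q\le(d/\alpha)\ln T$, and Theorem 2 supplies the remaining term. ∎

## E Proof of Theorem 3

### E.1 Part (a)

Suppose first that $d_x\ge2$. Keep the groups and pairs of Appendix D.2. Use one phase for each pair index and each direction $j<d_x$. The phases now have length at most
$$\tau=\Big\lceil\frac T{J(d_x-1)}\Big\rceil\le\frac{9KT}{md_x}.$$
Eligible arms have context $c_t\mathbf e_j$. Ineligible arms have context $-\mathbf e_{d_x}$, where the mapping and the noise are zero. Take $\theta=\mathbf e_{d_x}$, and define $\kappa$ and $\Delta$ by (8).

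Each arm has an independent random table in each direction. Its estimator tests the samples of each direction separately. It returns that direction's table if they pass, and zero otherwise.

To verify Assumption 1, use the at most $n^2$ rules that keep the first $N$ samples of the $l$th direction to appear. On the good event, the output in direction $j$ is exact unless that direction has $n_j<24\ell/\kappa^2$ samples. In that case every context $x$ in this direction satisfies
$$x^\top X^{-1}x\ge\frac1{4(1+n_j)}\ge\frac{\kappa^2}{100\ell}.\tag{10}$$
The error is then at most $\Delta\le3\ell(x^\top X^{-1}x)^\alpha$.

Apply Appendix D.3 to each pair and direction, silencing only that direction. A table now receives at most $\tau$ observations, so the last term of (9) is absent. This gives $\mathbb ER_T\ge KT\bar\Delta/6$, as required.

For $d_x=1$, the calculation (10) shows that the instances of Appendix D.2 already satisfy Assumption 1. ∎

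### E.2 Part (b)

If $\gamma d_x<16$, then $Q^{1/d}\le T^{(1-2\alpha)/8}$, and part (a) gives regret $\Omega(T^{1-\alpha})$. Otherwise, let $T$ be large and set
$$k=\lfloor\gamma d_x/4\rfloor-1\in[\gamma d_x/8,\,d_x/2],\qquad\sigma=\frac{T^{-\gamma/2}}3,\qquad\kappa=\frac1{8\sqrt T},\qquad\Delta=\frac{(\sigma\kappa)^{2\alpha}}4.$$

**Contexts.** There are $T$ points in the unit ball, each at distance at least $\sigma$ from the span of any $k$ others. To see this, draw them independently and uniformly. The product of two unit balls lies in a ball of radius $\sqrt2$. A random point is therefore within $\sigma$ of a given $k$-dimensional subspace with probability at most $2^{d_x/2}\sigma^{d_x-k}$. The total failure probability is at most
$$T^{k+1}(2\sigma)^{d_x/2}\le(2/3)^{d_x/2}<1.$$

Use $K$ pairs of arms, all eligible in every round, with $\theta=0$, $\beta=\mathbf e_1$ and $\eta=0$. In round $t$ all arms have the $t$th point as their context. The arms have independent random tables of size $\Delta$.

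**Estimator.** For each positive multiple $N$ of $k$, scan the data in order. Keep a sample if its context has been kept fewer than $N/k$ times, and stop after keeping $N$ samples. Let $N_*$ be the largest $N$ for which the scan reaches $N$, or zero if there is none.

If $N_*>0$ and this subsample passes (2), return the table. Otherwise return the empirical mean at each context, projected onto the ball of radius $\Delta$, and zero at unseen contexts.

**Verification of Assumption 1.** Let $n_x$ be the number of samples at $x$. The scan for $N'=N_*+k$ is incomplete, so $\sum_x\min\{n_x,N'/k\}<N'$. Hence there is a set $V$ of fewer than $k$ contexts outside which there are fewer than $N'$ samples.

Given $x$, choose a unit vector $u$ orthogonal to $V\setminus\{x\}$ with $\langle u,x\rangle\ge\sigma$. By Cauchy–Schwarz,
$$\frac1{x^\top X^{-1}x}\le\frac{u^\top Xu}{\langle u,x\rangle^2}\le n_x+\frac{1+k+N_*}{\sigma^2}.\tag{11}$$

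Take the good event for the scans and for the rules that keep the first $N$ samples of the $l$th context to appear. If the table is not returned, then $N_*<24\ell/\kappa^2$ by (G2). There are two cases.

- If $n_x$ is the larger term in (11), then (G1) bounds the error by $\sqrt{48\ell\,x^\top X^{-1}x}\le7\ell(x^\top X^{-1}x)^\alpha$.
- Otherwise $x^\top X^{-1}x\ge(\sigma\kappa)^2/(50\ell)$, since $1+k\le\kappa^{-2}$. The error is at most $2\Delta\le4\ell(x^\top X^{-1}x)^\alpha$.

**Regret.** Since $\alpha\gamma\le(1-2\alpha)/4$, we have $\Delta/\kappa=\Omega(T^{(1-2\alpha)/4})$. The bound on $Q$ gives $L=O(\ln T)$ and
$$(24Q)^{1/(d\lceil k/2\rceil)}\le24\,T^{(1-2\alpha)/8}.$$
So (3) holds for large $T$. The tested subsample is determined by the submitted data and has all frequencies at most $1/k$. Each arm has at most $T=1/(64\kappa^2)$ observations. Lemma 4 therefore applies to every fit in the silent game.

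In that game, let the two estimators always return the projected empirical means, which the learner can compute itself. Appendix D.3, without the last term of (9), gives
$$\mathbb ER_T\ge\frac{KT\Delta}{6\sqrt d}=\Omega(T^{1-\alpha-\alpha\gamma})=\Omega(T^{1-\alpha-\gamma/2}).\qquad∎$$

### E.3 Part (c)

Choose a maximum-volume basis $x_1,\dots,x_r\in\mathcal X$ of the span of $\mathcal X$. By Cramer's rule, every context is a combination of these with coefficients in $[-1,1]$; this is a barycentric spanner (Awerbuch and Kleinberg, 2008). The design that repeats each $x_j$ exactly $n$ times therefore has $x^\top X^{-1}x\le r/n$ for all $x\in\mathcal X$.

Choose $n=\widetilde O(T^{1/(2\alpha)})$ such that
$$C_0(r/n)^\alpha\ell(rn,T^{-4}/2)\le T^{-1/2}.$$
Put $h=1/(2d\sqrt{rn})$. For every $r$-tuple of guesses from a smallest $h$-net of the unit ball, make one simulated fit on this design. This takes at most $(3/h)^{rd}\le T^{d_xd_z/(4\alpha)+o(1)}$ fits.

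By Lemma 2, with probability at least $1-T^{-2}$, one fit is uniformly within $T^{-1/2}$ of $\phi_i$. Run Algorithm 1, aggregating this list with radius $T^{-1/2}$. Lemmas 1 and 3 give regret $\widetilde O(B_1m\sqrt T)$. ∎

## F Proof of Theorem 4

**The class.** Take a linear code $\mathrm{Enc}:\mathbb F_2^{3n}\to\mathbb F_2^D$ with $D=O(n)$ that corrects $\nu D$ errors, for an absolute constant $\nu\in(0,1)$. We write its bits as signs and pad it so that $D$ is a power of four.

Use the groups, phases, reward parameter and phase length $\tau$ of Appendix E.1. Let $\kappa$ be the largest power of two not exceeding $n/(4D\sqrt\tau)$. Let $\Delta$ be the largest power of two not exceeding $\kappa^{2\alpha}/4$.

The contexts are $-\mathbf e_{d_x}$ and the points $c\,\mathbf e_j$ with $j<d_x$. Here the binary expansion of $c\in[1/2,1]$ encodes a matrix $A\in\mathbb F_2^{n\times3n}$ and an index $t\in\{0,1\}^n$. A member of $\Phi_n$ is described by one secret $s_j\in\mathbb F_2^{3n}$ for each direction:
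$$\phi(c\,\mathbf e_j)=\Big[\Delta f_{As_j}(t),\ \frac\kappa{\sqrt D}\mathrm{Enc}(s_j)\Big],\qquad\phi(-\mathbf e_{d_x})=0.$$
This proves (i), with $d_z=D+1$.

**The estimator.** In each direction, average the last $D$ coordinates of the samples, take signs, and decode. Use the zero secret if there are no samples or decoding fails. Return the corresponding member of $\Phi_n$.

Take the good event for the rules of Appendix E.1. If direction $j$ has at least $24\ell/(\nu\kappa^2)$ samples, then by (G1) the average has squared error at most $\nu\kappa^2$. Each wrong sign contributes at least $\kappa^2/D$, so decoding is correct.

With fewer samples, the calculation (10) gives $x^\top X^{-1}x\ge\nu\kappa^2/(100\ell)$. The error is then at most
$$2(\Delta+\kappa)\le3\kappa^{2\alpha}\le30\,\nu^{-1/2}\,\ell\,(x^\top X^{-1}x)^\alpha.$$
This proves (ii).

**The instances.** Draw one uniform matrix $A$, and independent uniform secrets for all arms and directions. In round $t$, the eligible contexts encode $(A,t)$. At these contexts the first coordinate of $z$ is noiseless. The other coordinates are independent, take values $\pm1/\sqrt D$, and have the required means. Ineligible arms reveal $z=0$.

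**The keys are statistically hidden.** Fix an arm and a direction, with secret $s$. This secret affects only one phase. Generate in advance the last $D$ coordinates of all $\tau$ potential observations in that phase, and call them the *leak*.

For one code position, the two possible laws of its $\tau$ signs have KL divergence
$$\tau\kappa\ln\frac{1+\kappa}{1-\kappa}\le3\tau\kappa^2.$$
By Pinsker's inequality, their total variation distance is at most $p=2\kappa\sqrt\tau\le n/(2D)$. They can therefore be written as $(1-p)P_0+pP_\pm$ for a common law $P_0$. In other words, each position is *exposed* independently with probability $p$, and the leak depends on $s$ only through the exposed code bits.

By a Chernoff bound, at most $n$ positions are exposed, except with probability $e^{-n/6}$. Given these positions and their bits, $s$ is uniform on a coset of a subspace of dimension at least $2n$. The independent matrix $A$ maps this subspace onto $\mathbb F_2^n$, except with probability $2^{-n}$. Consequently, $(A,\text{leak},As)$ is within total variation distance $2^{-\Omega(n)}$ of $(A,\text{leak},\omega)$, where $\omega$ is an independent uniform key.

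**The reduction.** Choose a round and a group uniformly at random. Let $E$ be the event that the learner chooses a suboptimal arm of that group in that round. We change the game in two steps.

1. Replace the two keys of the eligible pair, in the current direction, by independent uniform keys. By the previous paragraph, this changes $\mathbb P(E)$ by at most $2^{-\Omega(n)}$.
2. Replace the two pseudorandom functions, one at a time, by random functions. Given oracle access to them, the whole game and the event $E$ can be simulated in polynomial time. This changes $\mathbb P(E)$ negligibly.

In the resulting game, the two current means are independent and uniform on $\{\pm\Delta\}$, and they are independent of the learner's choice. An eligible choice is suboptimal with probability $1/4$, and an ineligible choice is always suboptimal. Hence $\mathbb P(E)\ge1/5$ in the original game for all large $n$.

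Every suboptimal choice costs at least $2\Delta$, so $\mathbb ER_T\ge2KT\Delta/5$. Since $\Delta=\Omega(\tau^{-\alpha})$ and $\tau\le9KT/(md_x)$, this proves (iii). ∎
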